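\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\allowdisplaybreaks

\title{Balanced Kernel Means:\\ A Canonical Likelihood for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite-dimensional separable Hilbert space has no Lebesgue measure, and therefore no canonical density. We show that, up to one scale parameter $\sigma$, there is exactly one way to attach a positive function $L_P$ to every probability measure $P$ so that four properties of densities survive: likelihood ratios have mean at most one, the Hellinger affinity is symmetric, isometries preserve the likelihood, and independent orthogonal components multiply. The function $L_P$ is the square of a self-normalized Gaussian kernel mean, known in optimal transport as a symmetric Sinkhorn scaling. For all $P$ and $Q$, the ratio $L_Q/L_P$ converges in probability to the true likelihood ratio as $\sigma\to\infty$. Neither small-ball probabilities nor ordinary kernel means have this property. In regular models with a finite-dimensional parameter and a moment condition, the maximizer of the new likelihood is asymptotically efficient, and Wilks' theorem holds, for every deterministic sequence $\sigma_n\to\infty$. For fixed $\sigma>0$ and independent, identically distributed data with a finite second moment, it is consistent in the sense of characteristic functions in every correctly specified model, dominated or not.
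\end{abstract}

\section{Introduction}
Statistical models for random functions come without a canonical likelihood. In finite dimensions, densities with respect to Lebesgue measure give estimators, tests and posterior distributions by a single recipe. An infinite-dimensional separable Hilbert space $\HH$ has no such reference measure, and even the members of a one-parameter Gaussian family may be mutually singular.

Several substitutes have been proposed. Delaigle and Hall \cite{DH} extracted a surrogate log-density from the small-ball probabilities $P(B_r(y))$, assuming independent principal component scores. Lin, M\"uller and Yao \cite{LMY} defined densities on a dense union of finite-dimensional subspaces. Small balls face a basic obstruction, since their probabilities need not recover a likelihood ratio even when one exists. Preiss \cite{Preiss} gave a Gaussian counterexample. Wang et al.\ \cite[Theorem D]{Wang} recently showed that, for a nondegenerate centered Gaussian measure, ball averages of all integrable functions converge in $L^1$ if and only if the number of covariance eigenvalues in $(t,2t]$ is bounded in $t$. This excludes Brownian motion.

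Hayati, Fukumizu and Parvardeh \cite{HFP} suggested using the kernel mean
\[
m_P(y)=\int e^{-\sigma\|x-y\|^2}P(dx)
\]
as a pseudo-likelihood that can be compared across measures. They worked out the Gaussian case and left the choice of $\sigma$ open. Their function is defined for every $P$ and needs no basis, but it can favor the wrong measure. Let $P_\theta$ be the law in $L^2[0,1]$ of $\sqrt\theta$ times a Brownian motion, and let $Y\sim P_1$. The Gaussian formula in \cite[Proposition 6]{HFP}, with eigenvalues $\theta/(\pi^2(j-\frac12)^2)$, gives
\begin{align*}
\E\log m_{P_\theta}(Y)&=-\frac12\log\cosh\sqrt{2\sigma\theta}-\frac{\sigma\tanh\sqrt{2\sigma\theta}}{2\sqrt{2\sigma\theta}}\\
&=-\frac{\sqrt{2\sigma}}{4}\Big(2\sqrt\theta+\frac1{\sqrt\theta}\Big)+O(1)
\end{align*}
as $\sigma\to\infty$, and the variance is $O(\sqrt\sigma)$. The leading term is largest at $\theta=1/2$. Hence $m_{P_{1/2}}(Y)/m_{P_1}(Y)\to\infty$ in probability, while the true likelihood ratio is zero.

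We show that the program of \cite{HFP} succeeds after one change, and that the properties of a likelihood force this change. The kernel mean has to be replaced by $L_P=\psi_P^2$, where $\psi_P$ is the kernel mean of the measure $P/\psi_P$. We prove that $L_P$ is the only function with four basic properties of a density (Theorem \ref{thm:unique}). We then prove that it recovers, in probability, the likelihood ratio of every pair of measures (Theorem \ref{thm:ratio}). Finally, in regular parametric models with a moment condition, it gives efficient inference however slowly or quickly $\sigma$ tends to infinity with the sample size (Theorem \ref{thm:eff}).

The equation for $\psi_P$ is not new. It is the symmetric case of Sinkhorn's scaling problem \cite{Sinkhorn}, and for empirical measures it arises in penalized estimation of a root density \cite{Klonias}. On compact spaces, Feydy et al.\ \cite{Feydy} studied the associated entropy, and Mensch, Blondel and Peyr\'e \cite{MBP} built a Fisher consistent loss from it. Lavenant et al.\ \cite{Lav}, also on compact spaces and for a fixed kernel, showed that $P\mapsto\psi_P$ takes values in the unit sphere of the reproducing kernel Hilbert space, and they studied the operator called $K_P$ below. For smooth densities in finite dimensions, the scaling is known to recover the density as the bandwidth shrinks \cite{LC,Mordant,HO}. Another route, which adds noise to both the data and the model, is taken in \cite{BL,Spread}. To our knowledge, the characterization of $L_P$, the recovery of likelihood ratios for arbitrary measures, and the efficiency theorem are new. They rest on inequalities whose constants depend neither on the dimension nor on the kernel.

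Section \ref{sec2} constructs the likelihood, characterizes it, and compares it with Radon--Nikodym derivatives. Section \ref{sec3} treats estimation, including the Gaussian case. Section \ref{sec4} derives tests for functional response models, and Section \ref{sec5} discusses the limits of the results. The longer proofs are in the appendix.

\section{Balanced kernel mean embedding of probability measures}\label{sec2}
Let $\HH$ be a real separable Hilbert space and $\PP$ the set of its Borel probability measures. Call a kernel $k:\HH\times\HH\to(0,\infty)$ \emph{admissible} if it is continuous, symmetric and positive definite (not necessarily strictly), with $k(x,x)=1$. The main example is the Gaussian kernel $e^{-\sigma\|x-y\|^2}$, where $\sigma>0$ unless stated otherwise. We write $\Hk$ for the reproducing kernel Hilbert space and $m_P=\int k(x,\cdot)P(dx)$. Inner products and norms carry the subscript $k$ in $\Hk$ and the subscript $P$ in $L^2(P)$. If $p,q$ are densities of $P,Q$ with respect to a common measure, the Hellinger distance is given by $h(P,Q)^2=\int(\sqrt p-\sqrt q)^2$.

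The following result needs no compactness or moment assumption.

\begin{thm}\label{thm:exist}
Let $k$ be admissible. For every $P\in\PP$ there is exactly one Borel function $\psi_P:\HH\to(0,\infty)$ such that
\begin{equation}\label{eq:balance}
\psi_P(y)=\int\frac{k(x,y)}{\psi_P(x)}\,P(dx),\qquad y\in\HH.
\end{equation}
It is a unit vector of $\Hk$, it satisfies $m_P\le\psi_P\le1$, and for all $f\in\Hk$,
\begin{equation}\label{eq:key}
\int\frac f{\psi_P}\,dP=\langle f,\psi_P\rangle_k,\qquad
\int\frac{f^2}{\psi_P^2}\,dP\le\|f\|_k^2.
\end{equation}
Moreover, $\|\psi_P-\psi_Q\|_k\le h(P,Q)$ for all $P,Q\in\PP$.
\end{thm}

We call $\psi_P$ the \emph{balanced kernel mean} of $P$. To see why it is the right object, we set kernels aside and list what a likelihood should do.

\begin{defn}
A \emph{likelihood} on $\HH$ is a family $(L_P)_{P\in\PP}$ of Borel functions $\HH\to(0,\infty)$ such that, for all $P,Q\in\PP$,
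\begin{enumerate}
\item[(L1)] $\int (L_Q/L_P)\,dP\le1$;
\item[(L2)] $\int (L_Q/L_P)^{1/2}\,dP=\int (L_P/L_Q)^{1/2}\,dQ$.
\end{enumerate}
It is \emph{Euclidean} if, in addition,
\begin{enumerate}
\item[(L3)] $L_{P\circ g^{-1}}(gy)=L_P(y)$ for every surjective affine isometry $g$ of $\HH$;
\item[(L4)] $L_{P_1*P_2}(y_1+y_2)=L_{P_1}(y_1)L_{P_2}(y_2)$ whenever $\HH=\HH_1\oplus\HH_2$ is an orthogonal decomposition, $P_i(\HH_i)=1$ and $y_i\in\HH_i$.
\end{enumerate}
\end{defn}

For ordinary densities, (L1) is the inequality behind the validity of likelihood ratio tests, and both sides of (L2) equal the Hellinger affinity $\int\sqrt{pq}$. Both conditions are unaffected when all $L_P$ are multiplied by the same positive function.

The exponent in (L2) is not a matter of choice. Densities satisfy $\int(q/p)^\alpha dP=\int(p/q)^{1-\alpha}dQ$ for every $\alpha\in(0,1)$. Suppose that a positive family $(L_P)_{P\in\PP}$ satisfied this identity for some $\alpha\ne1/2$. Applying it to $(\delta_x,\delta_y)$ and to $(\delta_y,\delta_x)$ shows that $L_{\delta_x}$ does not depend on $x$. Taking $Q=\delta_y$ then shows that $L_P$ does not depend on $P$.

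\begin{thm}\label{thm:unique}
\emph{(a)} The likelihoods for which $L_{\delta_x}(y)$ is continuous in $(x,y)$ and $L_{\delta_y}(y)=1$ are exactly the families $L_P=\psi_P^2$ given by admissible kernels. The kernel is $k(x,y)=L_{\delta_x}(y)^{1/2}$.

\emph{(b)} Let $\dim\HH\ge2$. The Euclidean likelihoods are exactly the families $L_P=\psi_P^2$ given by $k(x,y)=e^{-\sigma\|x-y\|^2}$ with $\sigma\ge0$.
\end{thm}

Positive definiteness is thus a consequence of (L1) and (L2). Part (b) assumes neither continuity nor a normalization, and $\sigma=0$ gives the trivial family $L_P=1$. From now on $L_P=\psi_P^2$.

We next compare $L_Q/L_P$ with the true likelihood ratio. By \eqref{eq:balance}, the symmetric measure
\[
\pi_P(dx,dy)=\frac{k(x,y)}{\psi_P(x)\psi_P(y)}P(dx)P(dy)
\]
has both marginals equal to $P$. For $a\in L^2(P)$ put
\[
\mathcal E_P(a)=\frac12\iint\big(a(x)-a(y)\big)^2\pi_P(dx,dy).
\]

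\begin{thm}\label{thm:ratio}
Let $P,Q\in\PP$, and let $Q=s^2P+Q^\perp$, with $s\ge0$, be the Lebesgue decomposition of $Q$ with respect to $P$.

\emph{(a)} For every admissible kernel,
\begin{equation}\label{eq:main}
\int\Big(\sqrt{L_Q/L_P}-s\Big)^2dP\le4\,\mathcal E_P(s)+4\,Q^\perp(\HH).
\end{equation}

\emph{(b)} For the Gaussian kernel, as $\sigma\to\infty$, we have $\mathcal E_P(a)\to0$ for every $a\in L^2(P)$. If $p,q$ are the densities of $P,Q$ with respect to $M=(P+Q)/2$, then
\[
L_Q/L_P\longrightarrow q/p
\]
in $M$-probability, as functions with values in $[0,\infty]$. If $Q\ll P$, the convergence also holds in $L^1(P)$.
\end{thm}

\begin{cor}\label{cor:div}
For the Gaussian kernel and all $P,Q\in\PP$,
\[
\|\psi_P-\psi_Q\|_k^2\le\int\log\frac{L_P}{L_Q}\,dP\le\mathrm{KL}(P\,|\,Q),
\]
and the left side vanishes only if $P=Q$. As $\sigma\to\infty$, the left side tends to $h(P,Q)^2$, and the middle term tends to the Kullback--Leibler divergence $\mathrm{KL}(P\,|\,Q)\in[0,\infty]$.
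\end{cor}

\section{Maximum Balanced Kernel Mean Estimation}\label{sec3}
In the rest of the main text the kernel is Gaussian. Equip $\HH^n$ with the product kernel, which is its own Gaussian kernel. Uniqueness in Theorem \ref{thm:exist} gives
\begin{equation}\label{eq:product}
L_{P_1\otimes\cdots\otimes P_n}(y_1,\dots,y_n)=\prod_{i=1}^nL_{P_i}(y_i).
\end{equation}
We estimate by maximizing this product over a model. The first result puts no condition on the model except that it contains the truth.

\begin{thm}\label{thm:cons}
Fix $\sigma>0$. Let $Y_1,Y_2,\dots$ be independent with common law $P$, where $\int\|y\|^2P(dy)<\infty$. Let $\mathscr M\subseteq\PP$ contain $P$, and let $\hat P_n\in\mathscr M$ maximize $n^{-1}\sum_{i\le n}\log L_Q(Y_i)$ over $Q\in\mathscr M$, up to an error that tends to zero. Then, almost surely, $\|\psi_{\hat P_n}-\psi_P\|_k\to0$, and the characteristic function of $\hat P_n$ tends to that of $P$ uniformly on bounded sets.
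\end{thm}

To study efficiency, let $\Theta\subset\mathbb R^d$ be a closed cube with the true parameter $\theta_0$ in its interior. Let $Y_i\sim P_{i,\theta}$ be independent. We assume that
\[
P_{i,\theta}\text{ is the translate of }P_{A_i(\theta-\theta_0)}\text{ by a vector }a_i\in\HH.
\]
Here $(P_\eta)_{\eta\in E}$ is a family indexed by a compact neighborhood $E$ of $0$ in $\mathbb R^J$, the $a_i$ do not depend on $\theta$, and the $A_i$ are uniformly bounded $J\times d$ matrices with $A_i(\Theta-\theta_0)\subseteq E$. Identically distributed data correspond to $A_i=I$ and $a_i=0$. Regression is the case where $(P_\eta)$ is a location family and $a_i$ is the true regression function of the $i$th response.

For $r\ge2$ define
\[
D_r(P,Q)=\Big\|\frac{d(P-Q)}{d(P+Q)}\Big\|_{L^r((P+Q)/2)}.
\]
Write $P_\eta=s_\eta^2P_0+P_\eta^\perp$ for the Lebesgue decomposition, and assume the following.
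\begin{enumerate}
\item[(R1)] $P_\eta\ne P_0$ for $\eta\ne0$.
\item[(R2)] There is $\dot\ell\in L^2(P_0)^J$, with $\I_0=\int\dot\ell\dot\ell^{\,T}dP_0$ nonsingular, such that $\|s_\eta-1-\frac12\eta^T\dot\ell\|_{P_0}=o(|\eta|)$ and $P_\eta^\perp(\HH)=o(|\eta|^2)$ as $\eta\to0$.
\item[(R3)] $n^{-1}\sum_{i\le n}A_i^T\I_0A_i$ tends to a nonsingular matrix $\I$.
\item[(R4)] For some $r\ge2$ with $r>d$, and some $c_0<\infty$, we have $D_r(P_\eta,P_{\eta'})\le c_0|\eta-\eta'|$ on $E$.
\end{enumerate}
None of these conditions involves the kernel. They are of the type used by Ibragimov and Has'minskii \cite{IH} for the ordinary maximum likelihood estimator, and (R2) is differentiability in quadratic mean. Condition (R4) is a moment condition. Since $|p-q|\le r(p+q)^{1-1/r}|p^{1/r}-q^{1/r}|$, we have
\begin{equation}\label{eq:Dr}
D_r(P,Q)\le r\,\|p^{1/r}-q^{1/r}\|_{L^r}.
\end{equation}
So (R4) holds if $E$ is convex and the $P_\eta$ have positive densities, continuously differentiable in $\eta$, whose scores have uniformly bounded $r$th moments.

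\begin{thm}\label{thm:eff}
Assume \emph{(R1)--(R4)}, and let $\sigma_n\to\infty$ be any deterministic sequence. Let $\ell_n(\theta)=\sum_{i\le n}\log L_{P_{i,\theta}}(Y_i)$ be computed with $\sigma=\sigma_n$, and let $\hat\theta_n$ be a measurable maximizer over $\Theta$. Put $\Delta_n=n^{-1/2}\sum_{i\le n}A_i^T\dot\ell(Y_i-a_i)$. Then the following hold under $\theta_0$.
\begin{enumerate}
\item $\sqrt n(\hat\theta_n-\theta_0)=\I^{-1}\Delta_n+o_P(1)$. This converges to $\N(0,\I^{-1})$ in law, with all moments.
\item If $V\ni\theta_0$ is an affine subspace of codimension $c$, then $2(\max_\Theta\ell_n-\max_{\Theta\cap V}\ell_n)$ converges in law to $\chi^2_c$.
\item If $w$ is a continuous positive prior density on $\Theta$, the total variation distance between the law with density proportional to $we^{\ell_n}$ and $\N(\hat\theta_n,\I^{-1}/n)$ tends to zero in probability.
\end{enumerate}
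\end{thm}

In these models the bandwidth therefore needs no tuning to first order. Every sequence $\sigma_n\to\infty$ attains the information bound.

\subsection{Balanced Kernel Mean of a Gaussian Probability Measure}
Entropic transport between Gaussian measures has a closed form \cite{Janati,Minh}. We verify the case we need directly. Vertical bars around an operator denote its Fredholm determinant.

\begin{prop}\label{prop:gauss}
Let $P=\N(\mu,C)$ and $\Gamma=4\sigma C\big(I+(I+16\sigma^2C^2)^{1/2}\big)^{-1}$. Then
\[
L_P(y)=|I-\Gamma^2|^{1/2}\exp\big(-2\sigma\langle(I-\Gamma)(y-\mu),y-\mu\rangle\big).
\]
\end{prop}
\begin{proof}
By (L3), take $\mu=0$. The eigenvalues $\gamma_j\in[0,1)$ of $\Gamma$ and $\lambda_j$ of $C$ are related by $2\sigma\lambda_j=\gamma_j/(1-\gamma_j^2)$. For $X_j\sim\N(0,\lambda_j)$, completing the square gives
\[
\E\exp(2\sigma X_jy_j-\sigma\gamma_jX_j^2)=(1-\gamma_j^2)^{1/2}\exp(\sigma\gamma_jy_j^2).
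\]
The partial products of the integrands are bounded in $L^2$, so these identities can be multiplied over all $j$. The result is \eqref{eq:balance} for the square root of the stated function.
\end{proof}

\subsection{Estimation in Function-on-Scalar Regression}
Consider the model
\begin{equation}\label{eq:reg}
Y_i=x_i^T\beta+\varepsilon_i,\qquad x_i\in\mathbb R^\kappa,\quad\beta\in\HH^\kappa,
\end{equation}
with independent, identically distributed errors and a design matrix of full column rank. For Gaussian errors, maximizing the ordinary kernel mean shifts the estimated eigenvalues by $-1/(2\sigma)$ \cite[proof of Proposition 9]{HFP}. Balancing removes this shift.

\begin{prop}\label{prop:ols}
Let $\varepsilon_i\sim\N(0,C)$, with $\beta$ and the covariance operator $C$ unrestricted. For every $\sigma>0$, the unique maximizer of \eqref{eq:product} is the least squares estimator $\hat\beta$ together with $\hat C=n^{-1}\sum_i\hat\varepsilon_i\otimes\hat\varepsilon_i$, where $\hat\varepsilon_i=Y_i-x_i^T\hat\beta$.
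\end{prop}
\begin{proof}
By Proposition \ref{prop:gauss} and the normal equations, the log-likelihood equals
\[
n\int\log L_{\N(0,C)}\,d\N(0,\hat C)-2\sigma\sum_i\big\|(I-\Gamma)^{1/2}x_i^T(\beta-\hat\beta)\big\|^2.
\]
The last sum vanishes only at $\beta=\hat\beta$. The integral is finite, and by Corollary \ref{cor:div} it is maximal only at $C=\hat C$.
\end{proof}

\section{Applications}\label{sec4}
\subsection{Tests in Function-on-Scalar Regression and One-way ANOVA}
In \eqref{eq:reg}, let the error law $P_0$ be known but not necessarily Gaussian. Let the components of $\beta$ lie in the span of linearly independent functions $\phi_1,\dots,\phi_J$, with coefficient vector $\theta\in\Theta$. Let $P_\eta$ be the law of $\varepsilon_1+\sum_j\eta_j\phi_j$ and $A_i=x_i^T\otimes I_J$. If the covariates are bounded and $n^{-1}\sum_ix_ix_i^T$ has a nonsingular limit, then (R1) and (R3) hold.

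Under (R2) and (R4), Theorem \ref{thm:eff} shows that the likelihood ratio statistic for the vanishing of one coefficient function has null limit $\chi^2_J$. For equality of the means of $\kappa$ groups the limit is $\chi^2_{(\kappa-1)J}$.

For example, let $P_0=e^U\N(0,C)$, where $U$ is bounded and has a bounded continuous gradient, and let the $\phi_j$ lie in the range of $C^{1/2}$. The Cameron--Martin formula gives densities that are continuously differentiable in $\eta$. The law of the score under $P_\eta$ does not depend on $\eta$ and has all moments. Hence (R4) holds, and (R2) follows from \cite[Lemma 7.6]{vdV}.

\subsection{Finite-Sample Tests and Equality of Covariance Operators}
The split likelihood ratio test of Wasserman, Ramdas and Balakrishnan \cite{WRB} uses only (L1), so it extends to undominated hypotheses. Let $\mathscr M_0$ be any set of tuples $(P_1,\dots,P_n)$ of laws for independent observations. Fit $Q_1,\dots,Q_n$ measurably, and choose $\sigma$, on an independent sample. Reject when
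\[
\prod_iL_{Q_i}(Y_i)\ge\frac1\alpha\sup_{\mathscr M_0}\prod_iL_{P_i}(Y_i).
\]
Under the null hypothesis the supremum is at least the value at the truth. So (L1) and Markov's inequality bound the level by $\alpha$, for every $n$. For the hypothesis that several Gaussian groups share one covariance operator, Proposition \ref{prop:ols} shows that the supremum is attained at the group means and the pooled covariance.

\subsection{Alternatives with Infinite Information}
Functional models often contain mutually singular laws, to which Theorem \ref{thm:eff} does not apply. The likelihood also detects the infinite information in such directions. Let $\mathcal T$ be the set of real-valued finite linear combinations of the functions $e^{i\langle\omega,\cdot\rangle}$, $\omega\in\HH$.

\begin{prop}\label{prop:sing}
Let $(P_t)$ be a curve in $\PP$ such that $t\mapsto\int f\,dP_t$ has a derivative $\dot P(f)$ at $0$ for each $f\in\mathcal T$. Put $\I_*=\sup\{\dot P(f)^2:f\in\mathcal T,\ \|f\|_{P_0}\le1\}\in[0,\infty]$. Then
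\[
\liminf_{t\to0,\ \sigma\to\infty}\ 4t^{-2}\|\psi_{P_t}-\psi_{P_0}\|_k^2\ge\I_*.
\]
Suppose that $\I_*=\infty$, $t_n=c/\sqrt n$ with $c\ne0$, and $\sigma_n\to\infty$. Then the test between $P_0^{\otimes n}$ and $P_{t_n}^{\otimes n}$ that selects the larger likelihood has both error probabilities tending to zero.
\end{prop}

For instance, let $P_t$ be the law of $t\beta+\varepsilon$, where $\varepsilon$ is centered and square integrable with covariance $C$. Taking $f=\sin(a\langle\omega,\cdot\rangle)/a$ and letting $a\to0$ gives $\I_*\ge\sup\{\langle\omega,\beta\rangle^2:\langle C\omega,\omega\rangle\le1\}$. Thus $\I_*=\infty$ whenever $\beta$ is outside the range of $C^{1/2}$.

\section{Conclusions and Discussion}\label{sec5}
Four properties of densities single out one family of likelihoods on a Hilbert space. It is defined for all probability measures and recovers all likelihood ratios in probability. Under (R1)--(R4) it has the same first-order theory as the ordinary likelihood.

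Some limitations should be kept in mind. Theorem \ref{thm:ratio} makes no claim of almost sure convergence. Theorem \ref{thm:cons} gives convergence of characteristic functions, which implies weak convergence if the model is tight, but not in general. Theorem \ref{thm:eff} concerns finite-dimensional parameters and deterministic bandwidths, and does not cover an unknown infinite-dimensional error law. Finally, all results refer to the exact solution of \eqref{eq:balance}. Outside the Gaussian case one would apply Sinkhorn's algorithm to simulated curves, and we have not analyzed the resulting error.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:exist}}
The first lemma is stated for finite measures, as we need that generality later.

\begin{lem}\label{lem:T}
Let $k$ be admissible, $R$ a finite nonzero Borel measure, and $g:\HH\to(0,\infty)$ a Borel function. Put $\nu=R/g$ and suppose that $g(y)=\int k(x,y)\nu(dx)$ for all $y$. Then $Tf=f/g$ defines a contraction $T:\Hk\to L^2(R)$, and
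\[
T^*a=g\,Ka,\qquad\text{where}\quad Ka(y)=\frac1{g(y)}\int k(x,y)a(x)\,\nu(dx).
\]
In particular $g=T^*1\in\Hk$ and $\|g\|_k^2=R(\HH)$. The operator $K=TT^*$ preserves positivity, satisfies $K1=1$, and obeys $0\le K\le I$ on $L^2(R)$.
\end{lem}
\begin{proof}
Both marginals of $\pi=k(x,y)\nu(dx)\nu(dy)$ equal $R$. The set $F_m=\{g\ge1/m\}$ has finite $\nu$-measure. For $f\in\Hk$, the function $a=1_{F_m}f/g$ is bounded, so $S=\int k(x,\cdot)a(x)\nu(dx)$ is a Bochner integral in $\Hk$. By Cauchy--Schwarz,
\[
\|S\|_k^2=\iint a(x)a(y)\,d\pi\le\|a\|_R^2,
\]
and hence $\|a\|_R^2=\langle f,S\rangle_k\le\|f\|_k\|a\|_R$. Letting $m\to\infty$ shows that $T$ is a contraction. The formula for $T^*$ is the identity $T^*a(y)=\langle a,Tk(\cdot,y)\rangle_R$. Finally $\|g\|_k^2=\langle1,Tg\rangle_R=R(\HH)$, and the remaining claims are immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
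By Lemma \ref{lem:T}, any solution $\psi_P$ of \eqref{eq:balance} is a unit vector satisfying \eqref{eq:key}. Hence $\psi_P\le1$, and then \eqref{eq:balance} gives $\psi_P\ge m_P$. If $\psi_P,\psi_Q$ are solutions for $P,Q$ and $u=\psi_Q/\psi_P$, then by \eqref{eq:key},
\[
2\langle\psi_P,\psi_Q\rangle_k=\int(up+q/u)\ge2\int\sqrt{pq}.
\]
This is the Hellinger bound. With $P=Q$ it gives uniqueness.

For existence, first let $P$ have compact support. The set $B=\{f\in\Hk:f\ge0,\ \|f\|_k\le1\}$ is convex and weakly sequentially compact. By Fatou's lemma, $f\mapsto\int\log f\,dP$ is weakly sequentially upper semicontinuous on $B$, and it is finite at $k(0,\cdot)$. Let $\psi$ be a maximizer. Differentiating along the segment from $\psi$ to $f\in B$, by monotone convergence of the difference quotients, gives $\int(f/\psi)\,dP\le1$. The function $k(0,\cdot)$ is bounded below on the support, so $\nu=P/\psi$ is finite. Then $g=\int k(x,\cdot)\nu(dx)\in\Hk$ is positive, and $\langle f,g\rangle_k\le1$ for all $f\in B$. Thus $\|g\|_k\le1$. Since also $\langle\psi,g\rangle_k=1$, we get $\psi=g$, which is \eqref{eq:balance}.

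For general $P$, let $P_m$ be $P$ conditioned on increasing compact sets whose measures tend to $1$. By the Hellinger bound, $\psi_{P_m}$ converges in $\Hk$, and hence pointwise, to a unit vector $\psi\ge m_P>0$. Fatou's lemma gives $\int(f/\psi)^2dP\le\|f\|_k^2$ for all $f\in\Hk$. Apply this to $\psi+tf$ and let $t\to0$ from both sides to obtain $\int(f/\psi)\,dP=\langle f,\psi\rangle_k$. The choice $f=k(\cdot,y)$ gives \eqref{eq:balance}.
\end{proof}

We write $K_P$ for the operator $K$ of Lemma \ref{lem:T} with $R=P$. Then $\mathcal E_P(a)=\langle a,(I-K_P)a\rangle_P$. So $\mathcal E_P^{1/2}$ is a seminorm that vanishes on constants and is bounded by $\|\cdot\|_P$.

\subsection{Proof of Theorem \ref{thm:unique}}
(a) Let $k$ be admissible. Then \eqref{eq:key} with $f=\psi_Q$ gives (L1), and shows that both sides of (L2) equal $\langle\psi_P,\psi_Q\rangle_k$. Also $\psi_{\delta_x}=k(x,\cdot)$.

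Conversely, take a likelihood as in (a), and set $\varphi_P=L_P^{1/2}$ and $k(x,y)=\varphi_{\delta_x}(y)$. Condition (L2) with $Q=\delta_y$ reads
\[
\varphi_P(y)=\int\frac{k(y,x)}{\varphi_P(x)}\,P(dx).
\]
With $P=\delta_x$ this shows that $k$ is symmetric, so $\varphi_P$ solves \eqref{eq:balance}. By Theorem \ref{thm:exist}, it remains to prove that $k$ is positive definite.

Fix distinct points $x_1,\dots,x_m$ and let $G=(k(x_i,x_j))$. For $a\in(0,\infty)^m$ with $a^TGa=1$, let $P_a=\sum_ia_i(Ga)_i\delta_{x_i}$. We claim that $\varphi_{P_a}(x_i)=(Ga)_i$. Put $a_i'=P_a(\{x_i\})/\varphi_{P_a}(x_i)$. Then $\varphi_{P_a}(x_i)=(Ga')_i$, and so
\[
\frac{a_i'}{a_i}\cdot\frac{(Ga')_i}{(Ga)_i}=1 .
\]
Let $\rho_+$ and $\rho_-$ be the largest and smallest of the ratios $a_j'/a_j$. The second factor is an average of all these ratios with positive weights. At an index attaining $\rho_+$ we get $\rho_+\rho_-\le1$, strictly unless $\rho_+=\rho_-$. At an index attaining $\rho_-$ we get $\rho_+\rho_-\ge1$. Hence $\rho_+=\rho_-=1$, which proves the claim.

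For two such vectors $a,b$, condition (L1) and Jensen's inequality give
\[
a^TGb=\int\frac{\varphi_{P_b}}{\varphi_{P_a}}\,dP_a\le1.
\]
By homogeneity, $a^TGb\le(a^TGa)^{1/2}(b^TGb)^{1/2}$ for all $a,b\in(0,\infty)^m$. Hence $(a-b)^TG(a-b)\ge0$, and every vector of $\mathbb R^m$ has the form $a-b$.

(b) For a Gaussian kernel, (L3) and (L4) follow from uniqueness in Theorem \ref{thm:exist}, because the kernel is invariant and factorizes over orthogonal sums. Conversely, take a Euclidean likelihood. By (L4), $L_{\delta_0}(0)=1$. By (L3), $L_{\delta_x}(y)=F(\|x-y\|^2)$ for a positive function $F$. Condition (L1) for point masses gives $F\le1$. Since $\dim\HH\ge2$, condition (L4) gives $F(s+t)=F(s)F(t)$ for $s,t\ge0$. So $F$ is nonincreasing and multiplicative, and $F(t)=e^{-2\sigma t}$ for some $\sigma\ge0$. Now apply (a).\qed

\subsection{Proof of Theorem \ref{thm:ratio}}
(a) Write $K=K_P$ and $u=\psi_Q/\psi_P$. Then $\|u\|_P\le1$ and $\|s\|_P\le1$. Dropping $Q^\perp$ from the equation \eqref{eq:balance} for $Q$ gives $u\ge K(s^2/u)$. By Cauchy--Schwarz,
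\[
(Ks)^2\le K(s^2/u)\,Ku\le u\,Ku.
\]
A second application gives
\[
\langle s,Ks\rangle_P^2\le\Big(\int s\sqrt{u\,Ku}\,dP\Big)^2\le\langle s,u\rangle_P\langle s,Ku\rangle_P\le\langle s,u\rangle_P.
\]
Therefore
\begin{equation}\label{eq:main2}
\|u-s\|_P^2\le2-2\langle s,Ks\rangle_P^2\le4\big(1-\langle s,Ks\rangle_P\big).
\end{equation}
This is \eqref{eq:main}, because $1-\langle s,Ks\rangle_P=\mathcal E_P(s)+Q^\perp(\HH)$.

(b) Fix $\delta>0$ and partition $\HH$ into Borel sets $B_1,B_2,\dots$ of diameter at most $\delta$. With $\nu=P/\psi_P$,
\[
1\ge\pi_P(B_j\times B_j)\ge e^{-\sigma\delta^2}\nu(B_j)^2.
\]
If $B_i\times B_j$ contains a pair at distance more than $4\delta$, then all its pairs are at distance at least $2\delta$. In that case $\pi_P(B_i\times B_j)\le e^{-4\sigma\delta^2}\nu(B_i)\nu(B_j)\le e^{-3\sigma\delta^2}$. For every $m$ we obtain
\begin{equation}\label{eq:diag}
\pi_P\{\|x-y\|>4\delta\}\le m^2e^{-3\sigma\delta^2}+2P\Big(\bigcup_{j>m}B_j\Big).
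\end{equation}
So the left side tends to zero as $\sigma\to\infty$. It follows that $\mathcal E_P(a)\to0$ for bounded Lipschitz $a$, and by density for all $a\in L^2(P)$.

If $Q\ll P$, part (a) now gives $u\to s$ in $L^2(P)$, and so $u^2\to s^2$ in $L^1(P)$. In general, apply this with $M$ as the reference measure. Then $L_P/L_M\to p$ and $L_Q/L_M\to q$ in $L^1(M)$. Since $p+q=2$, the ratio converges to $q/p$ in $M$-probability.\qed

\subsection{Proof of Corollary \ref{cor:div}, Theorem \ref{thm:cons} and Proposition \ref{prop:sing}}
All three proofs use a lower bound for the distance between balanced kernel means.

\begin{lem}\label{lem:trig}
For the Gaussian kernel, $f\in\mathcal T$ and $P,Q\in\PP$, we have $f\psi_P\in\Hk$ and
\[
\Big|\int f\,dP-\int f\,dQ\Big|\le\big(\|f\psi_P\|_k+\|f\|_Q\big)\|\psi_P-\psi_Q\|_k.
\]
As $\sigma\to\infty$, $\|f\psi_P\|_k\to\|f\|_P$. At any $\omega\in\HH$, the characteristic functions of $P$ and $Q$ differ by at most $(1+e^{\|\omega\|^2/(4\sigma)})\|\psi_P-\psi_Q\|_k$.
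\end{lem}
\begin{proof}
The feature map $y\mapsto e^{-\sigma\|y\|^2}\bigoplus_n((2\sigma)^n/n!)^{1/2}y^{\otimes n}$ identifies $\Hk$ with the symmetric Fock space over $\HH$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\HH+i\HH$. The complexification of $\Hk$ then contains the functions $e^{-\sigma\|\cdot\|^2+2\sigma\langle z,\cdot\rangle}$, $z\in\HH+i\HH$, and their inner products are $e^{2\sigma\langle z,\overline{z'}\rangle}$. Write $f=\sum_jc_je^{i\langle\omega_j,\cdot\rangle}$ and take $z=x+i\omega_j/(2\sigma)$. This shows that $fk(x,\cdot)\in\Hk$ and
\begin{gather*}
\langle fk(x,\cdot),fk(y,\cdot)\rangle_k=k(x,y)\Phi(x,y),\\
\Phi(x,y)=\sum_{j,l}c_j\bar c_l\exp\Big(\frac{\langle\omega_j,\omega_l\rangle}{2\sigma}+i\langle\omega_j,y\rangle-i\langle\omega_l,x\rangle\Big).
\end{gather*}
Since $\Phi$ is bounded and $\pi_P$ is finite, the integrals of $fk(x,\cdot)$ against $P/\psi_P$ over $\{\psi_P\ge1/m\}$ form a Cauchy sequence in $\Hk$. They converge pointwise to $f\psi_P$. So $f\psi_P\in\Hk$ and $\|f\psi_P\|_k^2=\iint\Phi\,d\pi_P$. By \eqref{eq:diag}, this tends to $\|f\|_P^2$ as $\sigma\to\infty$.

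The identity in \eqref{eq:key}, used for both $P$ and $Q$, gives
\[
\int f\,dP-\int f\,dQ=\langle f\psi_P,\psi_P-\psi_Q\rangle_k+\int f\,\frac{\psi_P-\psi_Q}{\psi_Q}\,dQ.
\]
Cauchy--Schwarz and the inequality in \eqref{eq:key} yield the stated bound. For the last claim take $f=\cos(\langle\omega,\cdot\rangle+c)$ with arbitrary $c\in\mathbb R$, for which $|\Phi|\le e^{\|\omega\|^2/(2\sigma)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:div}]
Let $u=\psi_Q/\psi_P$. By Jensen's inequality,
\[
\int\log\frac{L_P}{L_Q}\,dP\ge-2\log\int u\,dP\ge2-2\langle\psi_P,\psi_Q\rangle_k=\|\psi_P-\psi_Q\|_k^2.
\]
By Lemma \ref{lem:trig} this is positive unless $P=Q$. If $\mathrm{KL}(P\,|\,Q)<\infty$, Jensen's inequality and (L1) give
\[
\int\log\frac{qL_P}{pL_Q}\,dP\le\log\int\frac{L_P}{L_Q}\,dQ\le0,
\]
which is the upper bound. As $\sigma\to\infty$, the function $u$ is bounded in $L^2(P)$ and tends to $\sqrt{q/p}$ in $P$-probability. Hence $\int u\,dP\to\int\sqrt{pq}\,dM$, which gives the Hellinger limit. The negative part of $-2\log u$ is uniformly integrable, so Fatou's lemma and the upper bound give the other limit.
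\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
The function $v=-\log\psi_P$ is $P$-integrable, because
\[
0\le v(y)\le-\log m_P(y)\le\sigma\int\|x-y\|^2P(dx).
\]
Let $\mathbb P_n$ be the empirical measure and $F=\{\psi_P\ge1/m\}$. Put $g_n=\int_Fk(x,\cdot)\psi_P(x)^{-1}\mathbb P_n(dx)$. Using $\log t\le t-1$ on $F$ and $\psi_Q\le1$ off $F$, we get for every $Q\in\PP$
\[
\int\log\frac{\psi_Q}{\psi_P}\,d\mathbb P_n\le\langle\psi_Q,g_n\rangle_k-\mathbb P_n(F)+\int_{F^c}v\,d\mathbb P_n.
\]
By the strong law in $\Hk$, $g_n$ converges almost surely to its mean $g$. Moreover,
\[
\langle\psi_Q,g\rangle_k=\int_F\frac{\psi_Q}{\psi_P}\,dP\le1-\frac12\|\psi_Q-\psi_P\|_k^2.
\]
Therefore, almost surely,
\[
\limsup_n\ \sup_{Q\in\PP}\Big\{\int\log\frac{\psi_Q}{\psi_P}\,d\mathbb P_n+\frac12\|\psi_Q-\psi_P\|_k^2\Big\}\le\int_{F^c}(1+v)\,dP.
\]
The right side tends to zero as $m\to\infty$. At $Q=\hat P_n$ the first term in braces is at least $-o(1)$, since $P\in\mathscr M$. So the second term tends to zero, and Lemma \ref{lem:trig} completes the proof.
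\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sing}]
Let $f\in\mathcal T$ with $\|f\|_{P_0}\le1$. Since $f^2\in\mathcal T$, we have $\|f\|_{P_t}\to\|f\|_{P_0}$ as $t\to0$. Lemma \ref{lem:trig} gives
\[
\big(|\dot P(f)|+o(1)\big)|t|\le\big(2+o(1)\big)\|\psi_{P_t}-\psi_{P_0}\|_k
\]
as $t\to0$ and $\sigma\to\infty$ jointly. This proves the first claim. By Markov's inequality for the square root of the likelihood ratio, each error probability is at most
\[
\langle\psi_{P_{t_n}},\psi_{P_0}\rangle_k^n\le\exp\big(-n\|\psi_{P_{t_n}}-\psi_{P_0}\|_k^2/2\big),
\]
which tends to zero if $\I_*=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}}
The main tool is a Lipschitz bound for $P\mapsto L_P$ that holds with the same constant for all kernels.

\begin{lem}\label{lem:Lr}
For every admissible kernel, every $r\ge2$ and all $P_0,P,Q\in\PP$,
\[
\big\|(L_P/L_{P_0})^{1/r}-(L_Q/L_{P_0})^{1/r}\big\|_{L^r(P_0)}\le\frac{2}{1-2^{-2/r}}\,D_r(P,Q).
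\]
\end{lem}
\begin{proof}
Put $\nu=\frac12(P/\psi_P+Q/\psi_Q)$, $g=\frac12(\psi_P+\psi_Q)$ and $R=g\nu$. By \eqref{eq:key}, $R$ is finite. So Lemma \ref{lem:T} applies to $R$ and $g$, and provides operators $T$ and $K$. Choose a Borel function $b$ with $|b|\le1$ such that $P/\psi_P=(1+b)\nu$ and $Q/\psi_Q=(1-b)\nu$. Then $\psi_P=g(1+Kb)$ and $\psi_Q=g(1-Kb)$ everywhere, and
\[
P=(1+b)(1+Kb)R,\qquad Q=(1-b)(1-Kb)R.
\]
The quadratic terms cancel in the difference:
\[
\tfrac12(P-Q)=(b+Kb)R,\qquad\tfrac12(P+Q)=(1+b\,Kb)R.
\]
Since $0\le1+b\,Kb\le2$, it follows that $\|b+Kb\|_{L^r(R)}\le2D_r(P,Q)$.

The operator $\frac12(I-K)$ has norm at most $\frac12$ on $L^2(R)$, because $0\le K\le I$. It has norm at most $1$ on $L^\infty(R)$. By the Riesz--Thorin theorem, its norm on $L^r(R)$ is at most $2^{-2/r}$. Writing $b=\frac12(I+K)b+\frac12(I-K)b$, we obtain
\[
\|b\|_{L^r(R)}\le\frac{D_r(P,Q)}{1-2^{-2/r}}.
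\]

For $|t|\le1$ we have $|(1+t)^{2/r}-(1-t)^{2/r}|\le2|t|$. With Jensen's inequality this gives, at every point of $\HH$,
\[
|L_P^{1/r}-L_Q^{1/r}|^r\le2^rg^2|Kb|^r\le2^rf^2,\qquad f=g\,K(|b|^{r/2})=T^*(|b|^{r/2}).
\]
Finally, \eqref{eq:key} for $P_0$ gives $\int(f^2/L_{P_0})\,dP_0\le\|f\|_k^2\le\|b\|_{L^r(R)}^r$.
\end{proof}

\begin{lem}\label{lem:tensor}
For $r\ge2$ there is a constant $C_r$ such that, for all finite products,
\[
D_r\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\le C_r\Big(\sum_iD_r(P_i,Q_i)^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $v_i=d(P_i-Q_i)/d(P_i+Q_i)$ and $M=\bigotimes_i\frac12(P_i+Q_i)$. The functions $w_\tau=\prod_i(1+\tau v_i(y_i))$, $|\tau|\le1$, are probability densities with respect to $M$, and $w_{\pm1}$ are those of the two products. For $|\tau|<1$,
\[
\partial_\tau w_\tau^{1/r}=\frac1r\,w_\tau^{1/r}\sum_i\xi_i,\qquad\xi_i=\frac{v_i(y_i)}{1+\tau v_i(y_i)}.
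\]
Under $w_\tau M$ the $\xi_i$ are independent and centered, with $\|\xi_i\|_{L^r}\le(1-|\tau|)^{1/r-1}D_r(P_i,Q_i)$. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum_i\xi_i\|_{L^r}\le C_r'(\sum_i\|\xi_i\|_{L^r}^2)^{1/2}$. The function $(1-|\tau|)^{1/r-1}$ is integrable on $(-1,1)$, so integration in $\tau$ bounds $\|w_1^{1/r}-w_{-1}^{1/r}\|_{L^r(M)}$. Now use \eqref{eq:Dr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
By (L3) we may take $a_i=0$, so that the $Y_i$ have common law $P_0$. Write $\psi_\eta=\psi_{P_\eta}$. For $t\in\Theta_n=\sqrt n(\Theta-\theta_0)$ put $\eta_i=A_it/\sqrt n$ and
\[
Z_n(t)=\exp\{\ell_n(\theta_0+t/\sqrt n)-\ell_n(\theta_0)\},\qquad\Lambda_n(t)=\prod_{i\le n}s_{\eta_i}(Y_i)^2.
\]
Since $h\le\sqrt2D_2\le\sqrt2D_r$, condition (R4) and Theorem \ref{thm:exist} show that $Z_n$ has continuous paths. Steps 1--3 establish the three estimates needed for the method of \cite[Chapter I]{IH}, and Step 4 carries it out. Constants do not depend on $n$.

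\emph{Step 1: local expansion.} By (R2) and the seminorm property,
\[
\mathcal E_{P_0}(s_\eta)^{1/2}\le\frac12\sum_j|\eta^{(j)}|\,\mathcal E_{P_0}(\dot\ell^{(j)})^{1/2}+o(|\eta|),
\]
where superscripts denote coordinates and the remainder is uniform in $\sigma$. Theorem \ref{thm:ratio}(b) and (R2) therefore give
\begin{equation}\label{eq:small}
e(\eta,\sigma):=1-\langle s_\eta,K_{P_0}s_\eta\rangle_{P_0}=o(|\eta|^2)
\end{equation}
as $\eta\to0$ and $\sigma\to\infty$ jointly. Apply \eqref{eq:main2} on $\HH^n$, where both $s$ and $K$ are tensor products by \eqref{eq:product}. For fixed $t$,
\begin{align*}
\E\big(Z_n(t)^{1/2}-\Lambda_n(t)^{1/2}\big)^2&\le4\Big(1-\prod_{i\le n}\big(1-e(\eta_i,\sigma_n)\big)\Big)\\
&\le4\sum_{i\le n}e(\eta_i,\sigma_n)\longrightarrow0.
\end{align*}

The true likelihood ratio $\Lambda_n$ has Le Cam's expansion, whose proof we recall (compare \cite[Theorem 7.2]{vdV}). Put $W_i=s_{\eta_i}(Y_i)-1$. Then $2\E W_i=-\E W_i^2-P_{\eta_i}^\perp(\HH)$. The same identity for general $\eta$, with (R2), shows that $\dot\ell$ is centered. By (R2), $\sum_i\E(W_i-\frac12\eta_i^T\dot\ell(Y_i))^2\to0$. With (R3) and the boundedness of the $A_i$, this yields $\max_i|W_i|=o_P(1)$ and
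\[
\sum_iW_i=\tfrac12t^T\Delta_n-\tfrac18t^T\I t+o_P(1),\qquad\sum_iW_i^2=\tfrac14t^T\I t+o_P(1).
\]
Also $\Delta_n\to\N(0,\I)$ in law, by Lindeberg's theorem. Expanding $\log\Lambda_n(t)=2\sum_i\log(1+W_i)$, we conclude that
\begin{equation}\label{eq:lan}
\log Z_n(t)=t^T\Delta_n-\tfrac12t^T\I t+o_P(1).
\end{equation}

\emph{Step 2: separation.} We claim that there are $c,\sigma_0>0$ such that $\|\psi_\eta-\psi_0\|_k\ge c|\eta|$ for all $\eta\in E$ and $\sigma\ge\sigma_0$. Otherwise $\|\psi_\eta-\psi_0\|_k/|\eta|\to0$ along a sequence with $\sigma\to\infty$ and $\eta\to\eta_*\in E$. If $\eta_*\ne0$, then by Theorem \ref{thm:exist}, Corollary \ref{cor:div} and (R1),
\[
\|\psi_\eta-\psi_0\|_k\ge\|\psi_{\eta_*}-\psi_0\|_k-h(P_\eta,P_{\eta_*})\to h(P_{\eta_*},P_0)>0.
\]
If $\eta_*=0$, then by \eqref{eq:key}, \eqref{eq:main2} and \eqref{eq:small},
\begin{align*}
\|\psi_\eta-\psi_0\|_k\ge\|\psi_\eta/\psi_0-1\|_{P_0}&\ge\|s_\eta-1\|_{P_0}-o(|\eta|)\\
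&=\tfrac12(\eta^T\I_0\eta)^{1/2}-o(|\eta|).
\end{align*}
Both cases are contradictions, which proves the claim. With (R3), for all large $n$ and all $t\in\Theta_n$,
\begin{equation}\label{eq:tail}
\E Z_n(t)^{1/2}=\prod_{i\le n}\Big(1-\tfrac12\|\psi_{\eta_i}-\psi_0\|_k^2\Big)\le e^{-c_1|t|^2}.
\end{equation}

\emph{Step 3: increments.} Lemma \ref{lem:Lr} on $\HH^n$, Lemma \ref{lem:tensor} and (R4) give
\[
\E|Z_n(t)^{1/r}-Z_n(t')^{1/r}|^r\le C|t-t'|^r,\qquad t,t'\in\Theta_n.
\]
Fix $\alpha\in(0,1-d/r)$. Let $B\subseteq\Theta_n$ be a cube with side in $[1,2]$, and let $H_B$ be the $\alpha$-H\"older constant of $Z_n^{1/r}$ on $B$. Kolmogorov's continuity theorem gives $\E H_B^r\le C$, uniformly in $B$ and $n$. In particular, \eqref{eq:lan} holds uniformly for $t$ in bounded sets.

\emph{Step 4: conclusion.} For large $n$, divide $\Theta_n$ into congruent cubes with side in $[1,2]$. Let $B$ be one of them, at distance $\rho$ from the origin. For $\delta\in(0,1]$, take a $\delta$-net of $B$ with at most $C\delta^{-d}$ points. If $\sup_BZ_n\ge1$, then either $Z_n^{1/r}\ge\frac12$ at a point of the net, or $H_B\delta^\alpha\ge\frac12$. By \eqref{eq:tail} and Markov's inequality,
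\[
\Pr\Big(\sup_BZ_n\ge1\Big)\le C\delta^{-d}e^{-c_1\rho^2}+C\delta^{\alpha r}.
\]
Choose $\delta=e^{-c_1\rho^2/(2d)}$ and sum over the cubes. This gives
\begin{equation}\label{eq:sup}
\Pr\Big(\sup_{t\in\Theta_n,\ |t|\ge N}Z_n(t)\ge1\Big)\le Ce^{-c_2N^2},\qquad N>0.
\end{equation}

Since $Z_n(0)=1$, the maximizers of $Z_n$ over $\Theta_n$ and over $\Theta_n\cap(V-\theta_0)$ have uniformly sub-Gaussian tails for large $n$. By the locally uniform expansion \eqref{eq:lan}, they differ by $o_P(1)$ from the maximizers of $t^T\Delta_n-\frac12t^T\I t$ over $\mathbb R^d$ and over $V-\theta_0$. This proves claim 1, including the convergence of moments. Up to $o_P(1)$, the statistic in claim 2 is the squared distance from $\I^{-1/2}\Delta_n$ to the subspace $\I^{1/2}(V-\theta_0)$. This proves claim 2.

For claim 3, note that outside the event in \eqref{eq:sup} we have $Z_n\le Z_n^{1/2}$ on $\{|t|\ge N\}$. By \eqref{eq:tail}, the integral of $Z_n$ over this region therefore tends to zero in probability as $N\to\infty$, uniformly in large $n$. Combining this with \eqref{eq:lan} on $\{|t|\le N\}$ gives
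\[
\int_{\mathbb R^d}\Big|1_{\Theta_n}(t)\,w(\theta_0+t/\sqrt n)Z_n(t)-w(\theta_0)e^{t^T\Delta_n-t^T\I t/2}\Big|\,dt=o_P(1).
\]
Normalizing both functions and using claim 1 completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} A. Basu and B. G. Lindsay. Minimum disparity estimation for continuous models: efficiency, distributions and robustness. \emph{Ann. Inst. Statist. Math.} 46, 1994.
\bibitem{DH} A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. \emph{Ann. Statist.} 38, 2010.
\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{HFP} S. Hayati, K. Fukumizu and A. Parvardeh. Kernel mean embedding of probability measures and its applications to functional data analysis. arXiv:2011.02315, 2020.
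\bibitem{HO} \emph{Higher-order expansions and bias correction for entropic self-transport}. Preprint, arXiv:2612.51171.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{Janati} H. Janati, B. Muzellec, G. Peyr\'e and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{NeurIPS}, 2020.
\bibitem{Klonias} V. K. Klonias. On a class of nonparametric density and regression estimators. \emph{Ann. Statist.} 12, 1984.
\bibitem{LC} B. Landa and X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. \emph{SIAM J. Math. Data Sci.} 5, 2023.
\bibitem{Lav} H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.
\bibitem{LMY} Z. Lin, H.-G. M\"uller and F. Yao. Mixture inner product spaces and their application to functional data analysis. \emph{Ann. Statist.} 46, 2018.
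\bibitem{MBP} A. Mensch, M. Blondel and G. Peyr\'e. Geometric losses for distributional learning. \emph{ICML}, 2019.
\bibitem{Minh} H. Q. Minh. Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. \emph{J. Theoret. Probab.} 36, 2023.
\bibitem{Mordant} G. Mordant. The entropic optimal (self-)transport problem: limit distributions for decreasing regularization with application to score function estimation. arXiv:2412.12007, 2024.
\bibitem{Preiss} D. Preiss. Gaussian measures and the density theorem. \emph{Comment. Math. Univ. Carolin.} 22, 181--193, 1981.
\bibitem{Sinkhorn} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Wang} Z. Wang, J. Yu, F. Zhang, X. Zhang and S. Zhao. The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441, 2026.
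\bibitem{WRB} L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.
\bibitem{Spread} M. Zhang, P. Hayes, T. Bird, R. Habib and D. Barber. Spread divergence. \emph{ICML}, 2020.
\end{thebibliography}
\end{document}
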